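\documentclass[a4paper,11pt]{article}
\usepackage{jheppub}
\usepackage{booktabs}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hp}{\mathbb{H}}
\newcommand{\AGM}{\operatorname{AGM}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{How Close a Reflection-Positive Neural Network Field Theory Can Come to Rotation Invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\abstract{In two or more dimensions, a non-trivial network ensemble with finite variance cannot be both reflection positive and rotation invariant. We keep translation invariance and exact positivity across the coordinate hyperplanes, and ask how small the anisotropy can be at a given variance. For every rapidly decaying two-point function, free or interacting, the spin-four moment is strictly positive, and it obeys a sharp inequality involving the arithmetic--geometric mean. We then find the optimal rate of approach to the free field. If the variance is that of a theory cut off at length $a$, the least possible error in the low-momentum propagator is of order exactly $a^{2d-2}$. Exact positivity therefore forbids Symanzik improvement in two dimensions, while in four it allows improvement to order $a^6$ and no further. We identify the extremal regulator, and show that the gain is confined to smeared correlators, since pointwise the massless propagator cannot be matched beyond second order. Finally, we give a second-order architecture that is fully reflection positive at every finite width, with local interactions included. The bounds rest on a change of variables that turns positivity across two orthogonal mirrors into positivity of a holomorphic function on a product of half-planes.}

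\begin{document}
\maketitle
\flushbottom

\section{Introduction}
\label{sec:intro}

In Neural Network Field Theory (NN-FT), a Euclidean field is the output $f_\theta:\R^d\to\R$ of a network whose parameters are drawn from a density $P(\theta)$~\cite{HMS,Halverson,Demirtas}. For a translation-invariant ensemble the two-point function is
\begin{equation}
    K(x-y)=\int d\theta\,P(\theta)\,f_\theta(x)f_\theta(y),
\end{equation}
and any continuous positive-definite $K$ can be obtained from a cosine network by choosing the distribution of its frequencies. The coincident value $K(0)$ is the variance of one sample of a centred field at one point. It also measures the cut-off, since regulating the free field at a length $a$ gives
\begin{equation}
    K(0)\asymp a^{2-d}\quad(d\ge3),\qquad K(0)=\frac1{2\pi}\log\frac1a+O(1)\quad(d=2).
    \label{eq:cutoff}
\end{equation}

Harvey~\cite{Harvey} showed that in $d\ge2$ a continuous $K$ with $K(0)<\infty$ is constant if it is both reflection positive and rotation invariant. Related obstructions appear in~\cite{FM,Hashimoto}. One escape discussed in~\cite{Harvey} is to keep only the symmetries of a cube, as the product kernel $\prod_i e^{-m|x_i|}$ does. That kernel has no parameter with which to remove its anisotropy, and the existence of a controlled continuum limit was left open. Frank~\cite{Frank} likewise asks whether a network construction can retain reflection positivity at finite width or finite cut-off.

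We ask a quantitative question that lies behind these. \emph{Among all translation-invariant ensembles that are exactly reflection positive across the coordinate hyperplanes, how little anisotropy can be had for a given variance?} Lattice experience suggests an error of order $a^2$. The nearest-neighbour action has such errors, and the usual way of removing them~\cite{Symanzik} sacrifices exact positivity~\cite{LW}. For smeared correlators this guess turns out to be correct only in $d=2$. The answers are collected in Table~\ref{tab:summary}. The lower bounds involve only the two-point function, so they hold for every architecture, width and prior.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}p{0.36\textwidth}p{0.39\textwidth}p{0.17\textwidth}@{}}
\toprule
\textbf{Quantity} & \textbf{Best possible} & \textbf{Where}\\
\midrule
Spin-four moment of any rapidly decaying kernel & Strictly positive, with a sharp lower bound & Theorem~\ref{thm:moment}\\
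Free propagator at low momentum & Error of order $a^{2d-2}$ & Theorem~\ref{thm:rate}\\
Massless propagator at separated points, $d\ge3$ & Relative error of order $(a/|x|)^2$ & Theorem~\ref{thm:point}\\
\bottomrule
\end{tabular}
\caption{How close a finite-variance, translation-invariant ensemble can come to rotation invariance while remaining reflection positive across every coordinate hyperplane.}
\label{tab:summary}
\end{table}

This work should be distinguished from the recent proofs of rotation invariance for scaling limits of lattice spin models~\cite{Qiu,Spin}. Those use positivity across diagonal as well as coordinate mirrors to show that the anisotropy disappears in a limit. We have only orthogonal mirrors, and we bound the anisotropy from below at finite cut-off. Our bounds are closer in spirit to positivity constraints on irrelevant operators~\cite{Adams}, and to the boundary rigidity of holomorphic maps~\cite{BK}. The tools are classical, namely the spectral representation~\cite{GJ}, Bernstein's theorem on separately holomorphic functions~\cite{JP}, positive real functions of two variables~\cite{OK}, and the Schwarz lemma on the bidisc~\cite{Rudin}. We are not aware of an earlier use of their combination in Appendix~\ref{app:mirrors}.

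Section~\ref{sec:obs} gives the bound for general kernels, and Section~\ref{sec:rate} the optimal rates for the free field. Section~\ref{sec:width} constructs a finite width architecture, and Section~\ref{sec:conc} concludes. The proofs are in the appendices.

\section{The Obstruction at Fourth Order}
\label{sec:obs}

Throughout, $d\ge2$. We call a real kernel $K$ on $\R^d$ \emph{admissible} if
\begin{itemize}
\item[(A1)] $K$ is continuous and positive definite, so in particular $K(0)<\infty$.
\item[(A2)] For each $i$, with $\Theta_i$ the reflection in $\{x_i=0\}$, the matrix $K(\Theta_ix-y)$ is positive semi-definite when $x,y$ range over any finite subset of $\{x_i>0\}$.
\end{itemize}
These are the requirements of~\cite{Harvey} with rotations dropped and positivity imposed across each coordinate hyperplane. For a kernel with hypercubic symmetry, positivity across one of them implies (A2). The symmetry of the matrices in (A2) makes $K$ even in each coordinate.

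A standard measure of anisotropy in lattice models is the lowest non-spherical moment of the two-point function~\cite{CPRV}. Define
\begin{equation}
    M_0=\int K\,d^dx,\qquad M_2=\int\frac{x_1^2+x_2^2}{2}\,K\,d^dx,\qquad Q=\int\re(x_1+ix_2)^4\,K\,d^dx .
\end{equation}
The spin-four moment $Q$ vanishes if $K$ is rotation invariant. From the three moments we form a field normalisation, a second-moment mass and an anisotropy length,
\begin{equation}
    Z=\frac{2M_0^2}{M_2},\qquad m^2=\frac{2M_0}{M_2},\qquad \ell^2=\frac{Q}{12M_2}.
    \label{eq:Zml}
\end{equation}
The following theorem is proved in Appendix~\ref{app:moment}. Here $\AGM$ is the arithmetic--geometric mean.

\begin{theorem}
\label{thm:moment}
Let $K\neq0$ be admissible, with $|K(x)|\le C(1+|x|)^{-d-5}$. Then $M_0$, $M_2$ and $Q$ are strictly positive, and
\begin{equation}
    \int K(0,0,y)\,d^{d-2}y\;\ge\;\frac{Z}{4\,\AGM(1,m\ell)},
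    \label{eq:agm}
\end{equation}
where the left side is $K(0)$ when $d=2$. For $K$ symmetric under $x_1\leftrightarrow x_2$, equality holds exactly when
\begin{equation}
    \hat K(p_1,p_2,0)=\frac{Z}{m^2+p_1^2+p_2^2+\ell^2p_1^2p_2^2},
    \label{eq:extremal2}
\end{equation}
and this occurs for every choice of $Z,m,\ell>0$.
\end{theorem}

For rapidly decaying kernels, the no-go theorem of~\cite{Harvey} therefore survives when rotation invariance is weakened to hypercubic symmetry and the single inequality $Q\le0$. The anisotropy has a fixed sign, favouring the axes over the diagonals, so it cannot be tuned through zero by any choice of counterterms that preserves (A2). No target theory enters, and the ensemble may be strongly interacting.

In two dimensions \eqref{eq:agm} is the exact relation between variance and least anisotropy. Since $\pi/(2\AGM(1,k))=\log(4/k)+o(1)$ as $k\to0$, it gives
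\begin{equation}
    m\ell\;\ge\;\big(4+o(1)\big)\,e^{-2\pi K(0)/Z}
\end{equation}
for large $K(0)/Z$. The product kernel of~\cite{Harvey} is the member $m\ell=1$ of the extremal family \eqref{eq:extremal2}.

\section{The Optimal Rate in $d\ge2$}
\label{sec:rate}

We now fix the free field as the target, and $m$ denotes its mass. Away from the coordinate hyperplanes of momentum space, every admissible kernel has a continuous spectral density $\hat K(p)$ (Lemma~\ref{lem:spectral}). Statements about $\hat K$ in this section refer to that region.

\subsection{Smeared correlators: order $2d-2$}

Smeared correlators probe a bounded range of momenta. Choosing units in which this range is the unit cube, we say that $K$ has \emph{error at most $\delta$} if
\begin{equation}
    \big|\hat K(p)^{-1}-m^2-p^2\big|\le\delta\qquad\text{whenever all } |p_i|\le1 .
    \label{eq:error}
\end{equation}
Let $\mathcal V_d(\delta)$ be the infimum of $K(0)$ over admissible kernels with error at most $\delta$.\footnote{With only one mirror there is no trade-off. A cut-off on the momenta parallel to the mirror preserves positivity across it, and gives finite variance with $\delta=0$.}

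A natural candidate is
\begin{equation}
    \hat K_a(p)=\frac{1}{m^2+p^2+a^{2d-2}\,p_1^2p_2^2\cdots p_d^2},
    \label{eq:Ka}
\end{equation}
which adds $\frac12a^{2d-2}(\partial_1\cdots\partial_df)^2$ to the free Lagrangian.\footnote{On its own this term is the action of the Brownian sheet. Spatial terms of the same type occur in ring-exchange and fracton models~\cite{PBF,SS}.} The added term has high order, but contains no more than one derivative of $f$ in any one direction. As a function of $p_1$, the propagator is $1/(A+Bp_1^2)$ with $A,B>0$ depending on the other momenta. Its Fourier transform in $p_1$ is
\begin{equation}
    \frac{1}{2\sqrt{AB}}\;e^{-\sqrt{A/B}\,|x_1|},
    \label{eq:AB}
\end{equation}
and integrating this over the other momenta gives (A2). The error of $K_a$ is $a^{2d-2}$. The next theorem says that its variance is finite, and that no other admissible kernel does essentially better.

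\begin{theorem}
\label{thm:rate}
Let $m>0$ and $0<\delta\le1$. Then, with constants depending only on $d$ and $m$,
\begin{equation}
    \mathcal V_2(\delta)=\frac1{4\pi}\log\frac1\delta+O(1),\qquad\qquad
    \mathcal V_d(\delta)\asymp\delta^{-\frac{d-2}{2d-2}}\quad(d\ge3).
\end{equation}
The upper bounds are attained by $K_a$ with $a^{2d-2}=\delta$.
\end{theorem}

If the cut-off length is defined from the variance by \eqref{eq:cutoff}, the least possible error is therefore of order $a^{2d-2}$ in every dimension. This is $a^2$, $a^4$ and $a^6$ in $d=2,3,4$. The lower bound does not assume that $K$ comes from a local action, or that it has an expansion in $a$.

In two dimensions $K_a$ is singled out by Theorem~\ref{thm:moment}. In higher dimensions it is singled out as follows.

\begin{theorem}
\label{thm:unique}
Let $d\ge3$ and $m\ge0$, and let $K$ be admissible with $\hat K(p)^{-1}=m^2+p^2+O(|p|^{2d})$ as $p\to0$. Then there is an $a>0$ such that
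\begin{equation}
    \hat K(p)^{-1}=m^2+p^2+\big(a^{2d-2}+o(1)\big)\,p_1^2\cdots p_d^2\qquad(p\to0),
\end{equation}
and $\hat K\ge\hat K_a$ at all momenta. In particular $K(0)\ge K_a(0)$, with equality only for $K=K_a$.
\end{theorem}

\subsection{Pointwise correlators: order two}

The improvement has a cost. By \eqref{eq:AB}, the modes of $K_a$ have energy
\begin{equation}
    E^2=\frac{m^2+p_2^2+\dots+p_d^2}{1+a^{2d-2}p_2^2\cdots p_d^2},
\end{equation}
which for $d\ge3$ is small at some very large momenta. Smearing removes these modes, but they contribute to the correlation of two points on a common axis.\footnote{Replacing $\prod_ip_i^2$ by $\prod_i(p_i^2+m^2)$ in \eqref{eq:Ka} gives $E\ge m$ with the same order of error, but does not lift these modes to the cut-off.} They are absent for the second-order regulator
\begin{equation}
    \hat C_a(p)=\frac{1}{m^2+a^{-2}\big[\prod_i(1+a^2p_i^2)-1\big]},
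    \label{eq:Ca}
\end{equation}
which is also of the form $1/(A+Bp_i^2)$ in each direction, and equals $\hat K_a$ when $d=2$. For unsmeared massless correlators, second order is the limit.

\begin{theorem}
\label{thm:point}
Let $d\ge3$, and let $G$ be the massless free propagator. There is an admissible kernel with
\begin{equation}
    K(x)=G(x)\big(1+O(|x|^{-k})\big)\qquad(|x|\to\infty)
\end{equation}
if and only if $k\le2$. The value $k=2$ is attained by $C_a$ with $m=0$.
\end{theorem}

The hypothesis concerns only large separations, so it allows arbitrary short-range corrections. The three theorems of this section are proved in Appendix~\ref{app:rate}.

\section{Finite Width}
\label{sec:width}

A cosine network with frequency density proportional to $\hat K_a$ has two-point function $K_a$ at every width. Its Gaussian limit is reflection positive on all observables, since for a Gaussian field this follows from the two-point condition~\cite{GJ}. At finite width, however, cosine networks can violate positivity through their higher correlators~\cite{Harvey}. For $C_a$ we can avoid this, by giving the product kernel a different role. Its decay length becomes the cut-off, and the physical mass is produced by tuning a local potential.

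Work on the torus $\mathbb T=(\R/L\mathbb Z)^d$. Let $\sigma$ be a $\pm1$-valued function on the circle with a uniformly random overall sign, which flips at the points of a Poisson process of rate $1/(2a)$ conditioned to have an even number of points. With independent copies $\sigma_{ni}$, set
\begin{equation}
    f_N(x)=\frac{a}{\sqrt N\,\big(2a\tanh\frac{L}{2a}\big)^{d/2}}\sum_{n=1}^N\prod_{i=1}^d\sigma_{ni}(x_i).
    \label{eq:net}
\end{equation}
Each draw is specified by finitely many signs and thresholds, although their number is random. Following~\cite{Demirtas}, we include interactions by reweighting the parameter density. The weight is
\begin{equation}
    \exp\Big(-\int_{\mathbb T}U(f_N)\,d^dx\Big),\qquad U(f)=\tfrac12\big(m^2-a^{-2}\big)f^2+V(f),
    \label{eq:weight}
\end{equation}
where $m>0$ and $V$ is a polynomial of degree at least four that is bounded below.

\begin{proposition}
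\label{prop:width}
At every width $N$, the ensemble \eqref{eq:net}--\eqref{eq:weight} is bounded, invariant under all translations and the hypercubic group, and reflection positive on all bounded observables across every coordinate mirror of $\mathbb T$. As $N\to\infty$, its correlators converge to those of the Gaussian field with propagator \eqref{eq:Ca}, reweighted by $\exp(-\int V)$.
\end{proposition}

The proof, in Appendix~\ref{app:width}, applies in each direction the Markov mechanism used in one dimension in~\cite{FH}. The ensemble has the independent length sought in~\cite{Harvey}, since $\hat C_a(p)^{-1}=m^2+p^2+O(a^2)$ at fixed mass. We make no claim about the limit $a\to0$ in the presence of $V$, which requires renormalisation.

\section{Conclusion}
\label{sec:conc}

Giving up exact rotation invariance is a workable escape from the no-go theorem of~\cite{Harvey}, and its cost can be computed. For any rapidly decaying admissible kernel, anisotropy is already present in the fourth moments, with a fixed sign and a sharp lower bound. For the free field, the best error at cut-off $a$ is of order $a^{2d-2}$ at low momentum, while for unsmeared massless correlators it is of second order.

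Two questions remain open. In $d\ge3$ our lower bound on the rate is proved only for the free target, and we do not know whether a continuous K\"all\'en--Lehmann density allows a better exponent. We also do not know whether the optimal regulator \eqref{eq:Ka} can be reached in $d\ge3$ through fully reflection-positive networks of finite width, as \eqref{eq:Ca} can.

\appendix

\section{Positivity across two orthogonal mirrors}
\label{app:mirrors}

This appendix proves the two estimates behind our lower bounds, Lemmas~\ref{lem:tangent} and~\ref{lem:stable}. Each mirror continues the inverse propagator in one squared momentum. Two mirrors together continue it to a product of half-planes, where the Schwarz lemma lets low momenta control high momenta.

We use the following standard facts~\cite{SSV}. A \emph{Stieltjes function} and a \emph{complete Bernstein function} on $(0,\infty)$ are, respectively, finite functions of the form
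\begin{equation}
    b+\int_{[0,\infty)}\frac{\rho(d\lambda)}{s+\lambda},\qquad\qquad
    b+\beta s+\int_{(0,\infty)}\frac{s}{s+\lambda}\,\rho(d\lambda),
    \label{eq:cbf}
\end{equation}
with $b,\beta,\rho\ge0$. Both classes are convex cones closed under pointwise limits, and taking reciprocals exchanges their non-zero members. A complete Bernstein function $\Gamma$ is non-decreasing and concave, and $\Gamma(s)/s$ is non-increasing. It extends to $|\arg s|<\pi$, with $\arg\Gamma(s)$ between $0$ and $\arg s$.

Let $\Hp=\{\re z>0\}$. A holomorphic function $h$ on $\Hp$ is \emph{positive real} if $\re h\ge0$ and $h$ is real on $(0,\infty)$. By Herglotz's theorem there are then a unique $\beta\ge0$ and a unique positive measure $\mu$ on $[0,\infty)$ with
\begin{equation}
    h(z)=\beta z+\int\frac{z\,\mu(d\lambda)}{z^2+\lambda},\qquad\text{so that}\qquad
    h(z)-zh'(z)=2z^3\int\frac{\mu(d\lambda)}{(z^2+\lambda)^2}.
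    \label{eq:herglotz}
\end{equation}
In particular $h(z)/z$ is non-increasing on $(0,\infty)$.

\paragraph{Step 1: one mirror at a time.}

\begin{lemma}
\label{lem:spectral}
Let $K(x)=\int e^{ip\cdot x}d\nu(p)$ be admissible. On $\{p_1\cdots p_d\ne0\}$ we have $d\nu=\hat K\,d^dp/(2\pi)^d$, where $\hat K$ is continuous and is a Stieltjes function of each $s_i=p_i^2$. It is either identically zero or everywhere positive.
\end{lemma}

\begin{proof}
Write $p=(p_1,\mathbf p)$, and for bounded Borel $\omega(\mathbf p)\ge0$ let $k(t)=\int e^{ip_1t}\omega\,d\nu$. By (A2), $k(t+t')$ is a positive semi-definite kernel on $t,t'>0$ when $\omega$ is the squared modulus of a trigonometric polynomial. Such polynomials are dense in $L^2$ of any finite measure, so this holds for every $\omega$. As $k$ is even, bounded and continuous, the Bernstein--Widder theorem gives $k(t)=\int_{[0,\infty)}e^{-E|t|}d\tau(E)$ with $\tau\ge0$. On $p_1\ne0$, the marginal of $\omega\nu$ therefore has density $\pi^{-1}\int E\,(E^2+p_1^2)^{-1}d\tau$, a Stieltjes function of $p_1^2$.

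On $p_1>0$ this density is non-increasing, and its product with $p_1^2$ is non-decreasing. The same holds in each direction. Hence, in the coordinates $\log p_i$ on the positive orthant, the translate of $\nu$ by $h\in\R^d$ is at most $e^{\sum|h_i|}\nu$. Mollifications of $\nu$ obey the same inequality, so they either vanish or have uniformly Lipschitz logarithms. It follows that $\nu$ has a continuous density there, which is zero or everywhere positive. Letting $\omega$ concentrate at a point exhibits this density as a pointwise limit of Stieltjes functions of $p_1^2$.
\end{proof}

When $\hat K\ne0$, the inverse propagator $\Gamma(s_1,\dots,s_d)=1/\hat K$ is thus complete Bernstein in each variable. Let $\mathcal B$ be the class of functions $\Gamma(s,t)=\Gamma(t,s)$ on $(0,\infty)^2$ that are complete Bernstein in each variable. They are jointly continuous, by the monotonicity of $\Gamma$ and $\Gamma/s$. By \eqref{eq:cbf}, if $\Gamma\in\mathcal B$ then $\Gamma-\inf\Gamma\in\mathcal B$. For the rest of this appendix we write
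\begin{equation}
    S=s+t,\qquad \zeta=\sqrt{st},\qquad w=S/\zeta .
\end{equation}
Real momenta correspond to $\zeta>0$ and $w\ge2$.

\paragraph{Step 2: two mirrors give two half-planes.}

\begin{lemma}
\label{lem:bidisc}
Every $\Gamma\in\mathcal B$ can be written as $\Gamma(s,t)=\zeta\,\Phi(\zeta,w)$, where $\Phi$ is holomorphic on $\Hp^2$, $\re\Phi\ge0$, and $\Phi(\bar\zeta,\bar w)=\overline{\Phi(\zeta,w)}$.
\end{lemma}

\begin{proof}
Let $y(u,v)=e^{-(u+v)/2}\,\Gamma(e^u,e^v)$. For real $v$ this is holomorphic in $|\im u|<\pi$ with $|\arg y|\le|\im u|/2$, so $\re y\ge0$. The same holds with $u$ and $v$ exchanged. Thus $\phi=(1-y)/(1+y)$ is bounded by $1$ on both sets.

We recall why such a function extends jointly. Shifting one contour at a time shows that the Fourier transform of $e^{-u^2-v^2}\phi$ is $O(e^{-\pi\max(|k|,|l|)})$ at frequency $(k,l)$. Fourier inversion then extends $\phi$ holomorphically to the tube
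\begin{equation}
    |\im u|+|\im v|<\pi .
    \label{eq:tube}
\end{equation}
For $|z|>1$ the same argument extends $1/(\phi-z)$, so $\phi$ omits the value $z$ and $|\phi|\le1$ on the tube. By the maximum principle $\phi$ also omits $-1$. Hence $y$ extends to \eqref{eq:tube} with $\re y\ge0$.

Put $\zeta=e^{(u+v)/2}$ and $\xi=e^{(v-u)/2}$. The left side of \eqref{eq:tube} equals the larger of $|\im(u+v)|$ and $|\im(v-u)|$, so the tube is exactly $(\zeta,\xi)\in\Hp^2$. The symmetry of $\Gamma$ makes $y$ invariant under $\xi\mapsto1/\xi$. The map $w=\xi+1/\xi$ takes $\Hp$ onto $\Hp$ with fibres $\{\xi,1/\xi\}$, so $y=\Phi(\zeta,w)$ with $\Phi$ holomorphic, the singularity at $w=2$ being removable. Finally, $\Phi$ is real for $\zeta>0$, $w>2$, which gives the conjugation symmetry.
\end{proof}

For example, the inverse propagator $m^2+S+\ell^2st$ corresponds to $\Phi=m^2/\zeta+w+\ell^2\zeta$.

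\paragraph{Step 3: a monotone quantity.}
For $\zeta>0$, let $\mu_\zeta$ be the measure in \eqref{eq:herglotz} for $\Phi(\zeta,\cdot)$. For all $\zeta,w>0$, including the unphysical values $w<2$, define
\begin{equation}
    J(\zeta,w)=\frac{\Phi-w\,\partial_w\Phi}{\zeta}=2w^3\int\frac{\zeta^{-1}\mu_\zeta(d\lambda)}{(w^2+\lambda)^2}.
    \label{eq:J}
\end{equation}
The two functions $\tau\mapsto\Phi(\tau^{\pm1}\zeta,\tau w)$ are positive real. Applying $h-\tau h'\ge0$ to them at $\tau=1$ gives $|\partial_\zeta\Phi|\le J$, which is the Schwarz--Pick inequality for the bidisc.

Next, for any $w\in\Hp$ the function $\zeta\mapsto\Phi(\zeta,w)+\Phi(\zeta,\bar w)$ is positive real, so $\re\Phi(\zeta,w)/\zeta$ is non-increasing in $\zeta>0$. For $0<\zeta_0<\zeta$, the difference $\Phi(\zeta_0,\cdot)/\zeta_0-\Phi(\zeta,\cdot)/\zeta$ is therefore positive real. By uniqueness in \eqref{eq:herglotz}, the measure $\mu_\zeta/\zeta$ is non-increasing in $\zeta$, and so is $J$. Integrating $|\partial_\zeta\Phi|\le J$ now gives
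\begin{equation}
    |\Phi(\zeta,w)-\Phi(\zeta_0,w)|\le(\zeta-\zeta_0)\,J(\zeta_0,w),\qquad 0<\zeta_0\le\zeta,\quad w>0 .
    \label{eq:propagate}
\end{equation}
We will evaluate $J$ from low-momentum data by the identity
\begin{equation}
    \int_{w_1}^{w_2}J(\zeta,w)\,\frac{dw}{w^2}=\frac1\zeta\left[\frac{\Phi(\zeta,w_1)}{w_1}-\frac{\Phi(\zeta,w_2)}{w_2}\right].
    \label{eq:Jint}
\end{equation}

\paragraph{Step 4: the expansion at the origin bounds all momenta.}

\begin{lemma}
\label{lem:tangent}
Suppose $\Gamma\in\mathcal B$ and $\Gamma=b+\alpha S+\kappa st-cS^2+o(S^2)$ as $S\to0$. Then $\kappa\ge0$, and
\begin{equation}
    \Gamma(s,t)\le b+\alpha S+\kappa st\qquad\text{for all }s,t>0 .
\end{equation}
\end{lemma}

\begin{proof}
Since $b=\inf\Gamma$, we may subtract it and take $b=0$. For fixed $w\ge2$ the hypothesis reads
\begin{equation}
    \Phi(\zeta,w)=\alpha w+\zeta(\kappa-cw^2)+o(\zeta)\qquad(\zeta\downarrow0).
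    \label{eq:Phiexp}
\end{equation}
Functions with non-negative real part form a normal family, so by Vitali's theorem $\Phi(\zeta,w)\to\alpha w$ for every $w\in\Hp$.

As $\zeta\downarrow0$, the measures $\mu_\zeta/\zeta$ increase to a measure $\mu_*$, and $J(\zeta,w)$ increases to $J_*(w)=2w^3\int(w^2+\lambda)^{-2}\mu_*(d\lambda)$. This is either infinite for all $w>0$, or finite and real-analytic there. By \eqref{eq:Jint}, \eqref{eq:Phiexp} and monotone convergence,
\[
    \int_{w_1}^{w_2}J_*(w)\,\frac{dw}{w^2}=\int_{w_1}^{w_2}(\kappa+cw^2)\,\frac{dw}{w^2}\qquad(2\le w_1<w_2).
\]
Hence $J_*(w)=\kappa+cw^2$ for $w>2$, and by analyticity for all $w>0$. Since $J_*\ge0$, letting $w\to0$ gives $\kappa\ge0$.

Sending $\zeta_0\to0$ in \eqref{eq:propagate} gives $\Phi(\zeta,w)\le\alpha w+\zeta(\kappa+cw^2)$ for all $\zeta,w>0$. To remove the term in $c$, we use once more that $\tau\mapsto\Phi(\tau\zeta,\tau w)$ is positive real. For $0<\tau<1$,
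\[
    \Phi(\zeta,w)\le\frac{\Phi(\tau\zeta,\tau w)}{\tau}\le\alpha w+\kappa\zeta+c\,\tau^2\zeta w^2 .
\]
Let $\tau\to0$ and multiply by $\zeta$.
\end{proof}

\paragraph{Step 5: a version with errors.}

\begin{lemma}
\label{lem:stable}
Suppose $\Gamma\in\mathcal B$ and $|\Gamma-b-S|\le\delta$ on $(0,1]^2$, for some $b\in\R$ and any $\delta>0$. Then
\begin{align}
    |\Gamma(\lambda,\lambda)-b-2\lambda|&\le128\,\delta\lambda^2&&\text{for }\lambda\ge1,\label{eq:diag}\\
    \Gamma(s,t)&\le b+S+18\,\delta wS^2&&\text{for }S\ge w.\label{eq:offdiag}
\end{align}
\end{lemma}

\begin{proof}
The infimum $b_0$ of $\Gamma$ is its limit at the origin, so $|b_0-b|\le\delta$. Let $\Phi$ and $J$ belong to $\Gamma-b_0$. Then $\Phi/w=(\Gamma-b_0)/S$, which is within $2\delta/S$ of $1$ on the unit square. The points $(\zeta,w)=(\frac14,2)$ and $(\frac14,4)$ lie in this square, with $S=\frac12$ and $S=1$. Thus
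\begin{equation}
    \big|\tfrac12\Phi(\tfrac14,2)-1\big|\le4\delta,\qquad\big|\tfrac14\Phi(\tfrac14,4)-1\big|\le2\delta .
    \label{eq:twopoints}
\end{equation}
By \eqref{eq:J}, $wJ$ is non-decreasing in $w$ and $J/w^3$ is non-increasing. The first property and \eqref{eq:Jint} give
\[
    \tfrac3{16}\,J(\tfrac14,2)\le\int_2^4J(\tfrac14,w)\,\frac{dw}{w^2}\le24\delta .
\]
So $J(\frac14,2)\le128\delta$, and the second property gives $J(\frac14,w)\le16\delta w^3$ for $w\ge2$.

On the diagonal $s=t=\lambda$ we have $(\zeta,w)=(\lambda,2)$. By \eqref{eq:propagate} and \eqref{eq:twopoints},
\[
    |\Phi(\lambda,2)-2|\le8\delta+128\delta(\lambda-\tfrac14)=128\delta\lambda-24\delta .
\]
Multiplying by $\lambda$ and using $|b_0-b|\le\delta$ proves \eqref{eq:diag}.

If $S\ge w$ then $\zeta\ge1$. Since $\Phi/w$ is non-increasing in $w$, \eqref{eq:propagate} gives $\Phi(\zeta,w)\le(1+4\delta)w+16\delta\zeta w^3$. Hence $\Gamma\le b+S+\delta(1+4S+16wS^2)$, and \eqref{eq:offdiag} follows from $S\ge w\ge2$.
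\end{proof}

\section{Proof of Theorem~\ref{thm:moment}}
\label{app:moment}

\paragraph{Step 1: reduction to a plane.}
Averaging $K$ over $x_1\leftrightarrow x_2$ preserves admissibility, the three moments and the left side of \eqref{eq:agm}, so we take $K$ symmetric. As $K$ is integrable and non-zero, $\hat K$ is continuous on $\R^d$, and by Lemma~\ref{lem:spectral} it is positive and non-increasing in each $p_i^2$. In particular $M_0>0$. Taking $p_3,\dots,p_d\to0$ shows that $\Gamma(s,t)=1/\hat K(\sqrt s,\sqrt t,0)$ lies in $\mathcal B$.

The function $\int K(x_1,x_2,y)\,d^{d-2}y$ is continuous and integrable on $\R^2$, and its Fourier transform $1/\Gamma$ is positive. Fourier inversion therefore holds at the origin:
\begin{equation}
    \int\frac{d^2p}{(2\pi)^2}\,\frac1{\Gamma(p_1^2,p_2^2)}=\int K(0,0,y)\,d^{d-2}y<\infty .
    \label{eq:inversion}
\end{equation}

\paragraph{Step 2: the moments are the Taylor coefficients.}
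With $M_4=\int x_1^4K\,d^dx$, expanding the Fourier integral gives
\[
    \hat K(\sqrt s,\sqrt t,0)=M_0-\tfrac12M_2S+\tfrac1{24}M_4S^2-\tfrac1{24}Q\,st+o(S^2).
\]
Lemma~\ref{lem:tangent} applies to the reciprocal. It gives $Q\ge0$ and
\begin{equation}
    \Gamma(s,t)\le\frac1{M_0}+\frac{M_2}{2M_0^2}\,S+\frac{Q}{24M_0^2}\,st .
    \label{eq:Gammabound}
\end{equation}
By the Riemann--Lebesgue lemma $\Gamma(s,0)\to\infty$ as $s\to\infty$, so $M_2>0$. In the notation \eqref{eq:Zml}, the right side of \eqref{eq:Gammabound} is $(m^2+S+\ell^2st)/Z$.

\paragraph{Step 3: integration.}
If $Q=0$, then \eqref{eq:Gammabound} makes the left side of \eqref{eq:inversion} diverge. Hence $Q>0$. By \eqref{eq:AB} and Gauss's integral for the arithmetic--geometric mean,
\begin{equation}
    \int\frac{d^2p}{(2\pi)^2}\frac1{m^2+p^2+\ell^2p_1^2p_2^2}=\frac1{4\pi}\int_\R\frac{dq}{\sqrt{(m^2+q^2)(1+\ell^2q^2)}}=\frac1{4\AGM(1,m\ell)} .
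    \label{eq:gauss}
\end{equation}
This proves \eqref{eq:agm}, with equality exactly when \eqref{eq:Gammabound} is an identity.

Finally, take \eqref{eq:extremal2} multiplied by $\prod_{i\ge3}(1+p_i^2)^{-1}$. By \eqref{eq:AB} this defines an admissible kernel, whose energies in every direction are at least $\min(m,1/\ell,1)$. It therefore decays exponentially, and it attains equality. \hfill$\square$

\section{Proofs of the optimal rates}
\label{app:rate}

\subsection{Proof of Theorem~\ref{thm:rate}}

\paragraph{Step 1: the variance of $K_a$.}
In $d=2$, \eqref{eq:gauss} gives $K_a(0)=\frac1{2\pi}\log(1/a)+O(1)$ for $a\le1$. In $d\ge3$, drop $m^2$ and use polar coordinates $p=rn$. Rescaling $r$ gives
\[
    K_a(0)\le\frac{a^{2-d}}{(2\pi)^d}\int_0^\infty\frac{r^{d-3}\,dr}{1+r^{2d-2}}\int_{|n|=1}|n_1\cdots n_d|^{-\frac{d-2}{d-1}}\,dn .
\]
Both integrals converge, the second because $(d-2)/(d-1)<1$. So $K_a$ is admissible, and $a^{2d-2}=\delta$ gives the upper bounds.

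\paragraph{Step 2: symmetrisation.}
Let $K$ be admissible with error at most $\delta$. Averaging $K$ over permutations of the coordinates preserves admissibility and $K(0)$. It replaces $\hat K^{-1}$ by a harmonic mean, and so preserves \eqref{eq:error}. We may therefore assume that $\Gamma=1/\hat K$ lies in $\mathcal B$ as a function of any two of the $s_i$, with the others fixed.

\paragraph{Step 3: the lower bound in $d\ge3$.}
Fix $\lambda\ge1$. We raise the variables to $\lambda$ two at a time, and claim that
\begin{equation}
    \Big|\Gamma(\lambda,\dots,\lambda,s_{2j+1},\dots,s_d)-m^2-2j\lambda-\sum_{i>2j}s_i\Big|\le(128\lambda^2)^j\,\delta
    \label{eq:induct}
\end{equation}
for $2j\le d$ and all $s_{2j+1},\dots,s_d\in(0,1]$. For $j=0$ this is \eqref{eq:error}. To pass from $j$ to $j+1$, apply \eqref{eq:diag} to the pair $(s_{2j+1},s_{2j+2})$, with $b=m^2+2j\lambda+\sum_{i>2j+2}s_i$ and with $\delta$ replaced by the right side of \eqref{eq:induct}.

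If $d$ is odd, one variable is left over. The expression inside the modulus is concave in it, and a concave function bounded in modulus by $\eta$ on $(0,1]$ is at most $2\lambda\eta$ at $\lambda$. For either parity of $d$, we obtain
\[
    \Gamma(\lambda,\dots,\lambda)\le m^2+d\lambda+(12\lambda)^d\,\delta .
\]
By monotonicity this bounds $\Gamma$ on the whole cube $|p_i|\le\sqrt\lambda$. Integrating $1/\Gamma$ over that cube, with $\lambda=\delta^{-1/(d-1)}$, gives
\[
    K(0)\ge\frac{\pi^{-d}\lambda^{d/2}}{(m^2+d+12^d)\,\lambda}=\frac{\pi^{-d}}{m^2+d+12^d}\;\delta^{-\frac{d-2}{2d-2}} .
\]

\paragraph{Step 4: the lower bound in $d=2$.}
In polar coordinates $d^2p=\frac12\,dS\,d\vartheta$ and $w=2/|\sin2\vartheta|$. For $S\ge w$, \eqref{eq:offdiag} implies
\[
    \frac1\Gamma\ge\frac1S-\frac{m^2}{S^2}-18\,\delta w .
\]
Integrating over $w\le S\le1/(\delta w)$ gives
\[
    \int_0^\infty\frac{dS}{\Gamma}\ge\log\frac1{\delta w^2}-\frac{m^2}2-18 ,
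\]
and this also holds when that range is empty, since the right side is then negative. As $\log w$ is integrable in $\vartheta$, we conclude that $K(0)\ge\frac1{4\pi}\log(1/\delta)-O(1)$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:unique}}

Extend $\Gamma=1/\hat K$ to $[0,\infty)^d$ by monotone limits. Such limits commute, so on every face the extension is complete Bernstein in each variable and continuous as that variable tends to zero. Then $D=\Gamma-m^2-\sum_is_i$ is concave in each variable, and $D=O(|s|^d)$ at the origin.

On a coordinate axis $\Gamma$ has value $m^2$ and slope $1$ at the origin, so \eqref{eq:cbf} gives
\[
    D=-s^2\int\frac{\rho(d\lambda)}{\lambda(s+\lambda)} .
\]
Since $D=o(s^2)$, we have $\rho=0$. Thus $D$ vanishes on the axes.

Now take a face of dimension $k\ge2$, with variables $s_i$, $i\in I$, and suppose that $D$ vanishes on its boundary. By concavity, the ratio $R=D/\prod_{i\in I}s_i$ is non-increasing in each variable. Since $\Gamma\ge0$ and $k\ge2$, its limit at infinity along the diagonal is non-negative. Hence
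\[
    0\le R\le\sup R=\lim_{s\to0}R ,
\]
and the last limit can be computed along the diagonal. If $k<d$ it is zero, so $D$ vanishes on the face. By induction we reach $k=d$, where the limit is a finite number $a^{2d-2}$ and
\[
    0\le D\le a^{2d-2}s_1\cdots s_d .
\]
If $a$ were zero, $K(0)$ would be infinite. So $a>0$ and $\hat K\ge\hat K_a$. The spectral measure of $K$ then dominates that of $K_a$, and their total masses agree only if $K=K_a$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:point}}

\paragraph{No order above two.}
Suppose $k>2$, and symmetrise $K$ in $x_1\leftrightarrow x_2$. The difference $W=K-G$ is integrable, so $\hat K=1/p^2+\hat W$ with $\hat W$ continuous. On the plane $p_3=\dots=p_d=0$, the inverse propagator lies in $\mathcal B$ and equals $S-\hat W(0)S^2+o(S^2)$. Lemma~\ref{lem:tangent} with $\kappa=0$ gives $\Gamma\le S$, that is, $\hat W(p_1,p_2,0)\ge0$.

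It follows that $W_2(x_1,x_2)=\int W(x_1,x_2,y)\,d^{d-2}y$ has non-negative integral against every centred Gaussian on $\R^2$. However, $K$ is bounded, so
\[
    W(x)\le C(1+|x|)^{-d}-G(x)\,\mathbf 1_{|x|<1}.
\]
Since $G\propto|x|^{2-d}$, the function $W_2$ is bounded above and tends to $-\infty$ at the origin. A narrow Gaussian gives a contradiction.

\paragraph{Order two is attained.}
Take $m=0$ and $a=1$. Then $\hat C_1=q/(1-q)$ with $q=\prod_i(1+p_i^2)^{-1}$, which is integrable for $d\ge3$. Let $\chi$ be smooth and compactly supported, with $\chi=1$ near the origin, and write
\[
    \hat C_1-p^{-2}=\chi\,(\hat C_1-p^{-2})+(1-\chi)\,\hat C_1-(1-\chi)\,p^{-2}.
\]
All derivatives of order at least $d$ of the last two terms are integrable, so their Fourier transforms decay faster than any power. Since $\hat C_1^{-1}-p^2$ is a polynomial vanishing to fourth order at the origin, each derivative of order $j$ of the first term is $O(|p|^{-j})$. The Fourier transform of such a multiplier is $O(|x|^{-d})$~\cite[Ch.~VI, \S4.4]{Stein}. Hence $C_1-G=O(|x|^{-d})$, which is the case $k=2$. \hfill$\square$

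\section{Proof of Proposition~\ref{prop:width}}
\label{app:width}

\paragraph{Positivity at every width.}
The joint law of $\sigma$ at cyclically ordered points is proportional to the product, over consecutive points, of $\frac12(1+\sigma\sigma'e^{-t/a})$, where $t$ is the length of the arc between them. This law is invariant under rotations and reflections of the circle, which gives the stated symmetries. Boundedness is clear from \eqref{eq:net}.

Given $\sigma(0)$ and $\sigma(L/2)$, the two halves of $\sigma$ are independent, and each has the law of the mirror image of the other. Let $\mathcal F$ be generated by the values $\sigma_{n1}(0)$, $\sigma_{n1}(L/2)$ and by all the functions $\sigma_{ni}$ with $i\ge2$. For a bounded observable $O$ of the half $\mathbb T_+=\{0<x_1<L/2\}$, put $X=O\exp(-\int_{\mathbb T_+}U(f_N))$. With $\E$ the expectation before reweighting,
\[
    \E\Big[\overline{\Theta_1O}\;O\;e^{-\int_{\mathbb T}U(f_N)}\Big]=\E\big[\overline{\Theta_1X}\,X\big]=\E\Big[\big|\E[X\,|\,\mathcal F]\big|^2\Big]\ge0 .
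\]
The other mirrors follow by symmetry.

\paragraph{The infinite width limit.}
The covariance of $\sigma$ is $(e^{-t/a}+e^{-(L-t)/a})/(1+e^{-L/a})$ for $0\le t\le L$, and its Fourier transform on the circle is $2a\tanh(\frac L{2a})/(1+a^2p^2)$. Before reweighting, $f_N$ therefore has propagator $a^2/\prod_i(1+a^2p_i^2)$ at every width. By the central limit theorem, its finite-dimensional distributions converge to those of the Gaussian field $f$ with this propagator.

Each moment of $f_N(x)$ is bounded uniformly in $N$, and $\E|f_N(x)-f_N(y)|^2$ is continuous and independent of $N$. Riemann sums thus approximate $\int U(f_N)$ in $L^1$ uniformly in $N$, and likewise $\int U(f)$. So $\int U(f_N)$ converges in law to $\int U(f)$, jointly with any finite set of field values. As $U$ is bounded below, the weights are uniformly bounded, and the reweighted correlators converge.

The Fourier modes of $f$ are independent up to complex conjugation, with summable variances. The quadratic term of $U$ adds $m^2-a^{-2}$ to each inverse variance, leaving $\hat C_a(p)^{-1}\ge m^2>0$. What remains of the weight is $\exp(-\int V)$. \hfill$\square$

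\end{document}
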